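\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\begin{document}

\title[Subsampling for Rank Statistics of FARIMA Processes]{Subsampling for Rank Statistics of Finite Variance FARIMA Processes: the worst-case critical block length is $n/\log^2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For invertible Gaussian FARIMA processes, subsampling is known to be consistent for every weakly convergent statistic if the block length satisfies $l\to\infty$ and $l=o(n)$. We determine what remains of this for rank statistics without Gaussianity. Consider a piecewise monotone function of a long range dependent linear process with arbitrary i.i.d.\ innovations of finite variance, and with coefficients that have a complete asymptotic expansion, as in FARIMA models. We show that subsampling is consistent for every weakly convergent rank statistic if $l\to\infty$ and $l=o(n/\log^2n)$. For rounded observations, this holds for all weakly convergent statistics. The condition for rank statistics cannot be weakened: for the FARIMA($0,d,0$) process with symmetric $\pm1$ innovations and any $d\in(0,1/2)$, we construct an asymptotically normal rank statistic for which subsampling with $l\to\infty$ is consistent if and only if $l=o(n/\log^2n)$.
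\end{abstract}

\maketitle

\section{Introduction}

\subsection{Long Range Dependence}

Two classes of models dominate the literature on time series with non-summable correlations: functions of Gaussian processes and functions of linear processes. This article is about the second class. Let $(\eps_i)_{i\in\Z}$ be independent and identically distributed with mean $0$ and variance $1$, and let
\begin{equation}\label{model}
X_t=G(Y_t),\qquad Y_t=\sum_{j=0}^\infty a_j\eps_{t-j},
\end{equation}
where $G$ is measurable and $a_j\sim c_0j^{d-1}$ with $c_0\neq0$ and $d\in(0,1/2)$. The covariance of $Y_0$ and $Y_t$ is then of order $t^{-D}$ with $D:=1-2d\in(0,1)$. The best known examples are the FARIMA processes.

For Gaussian innovations, the dependence between arbitrary functions of two blocks of observations is controlled by correlations of linear combinations (Kolmogorov and Rozanov \cite{KR}). No such reduction is available for other innovations. Andrews \cite{And} showed that even an autoregressive process of order one can fail to be strongly mixing, because discrete innovations can be read off from the observations.

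\subsection{Subsampling}

Subsampling (Politis and Romano \cite{PR}) estimates the distribution function $F_{T_n}$ of a statistic $T_n=T_n(X_1,\ldots,X_n)$ by
\begin{equation*}
\hat F_{l,n}(t)=\frac1N\sum_{i=1}^N1_{\{T_{l,i}\leq t\}},\qquad T_{l,i}=T_l(X_i,\ldots,X_{i+l-1}),\quad N=n-l+1.
\end{equation*}
For the sample mean of long range dependent data, its validity was proved by Hall, Jing and Lahiri \cite{HJL} for subordinated Gaussian processes, by Nordman and Lahiri \cite{NL} for linear processes, and by Zhang, Ho, Wendler and Wu \cite{ZHWW} for functions of linear processes. Jach, McElroy and Politis \cite{JMP} considered further statistics. As observed in \cite{BW}, their argument needs a uniform Lipschitz condition, which rules out statistics based on ranks.

Motivated by a rank test for change-points, Betken and Wendler \cite{BW} proved consistency for arbitrary weakly convergent statistics of subordinated Gaussian processes. Related theorems are due to Bai, Taqqu and Zhang \cite{BTZ} and to Bai and Taqqu \cite{BT}, and the last of these admits all block lengths $l=o(n)$. Betken and Wendler asked whether consistency for general statistics carries over to non-Gaussian linear processes.

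We show how far it carries over for rank statistics, when the coefficients are as regular as those of a FARIMA process. Block lengths $l=o(n/\log^2n)$ work for every innovation distribution with finite variance, whether discrete, singular or smooth. No larger block lengths have this property. The positive result covers all statistics which are insensitive to polynomially small errors in the data.

The factor $\log^2n$ has the following explanation. The ranks in a block of length $l$ reflect the data up to a precision which is a power of $l$. The innovations preceding the block add a smooth function of time to the data, and at this precision about $k\asymp\log l$ of its Taylor coefficients matter. Linear combinations of these coefficients give the innovation at lag $j$ a weight which is essentially $j^{d-1}$ times a polynomial of degree $k$ in $l/j$. Such a polynomial can concentrate on $[0,k^{-2}]$, but not on a much shorter interval. Hence ranks can see lags of order $l\log^2l$, and no larger ones.

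Section \ref{sec:main} contains the theorems and Section \ref{sec:appl} their consequences for tests. All proofs are given in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

\subsection{Statement of the Theorems}

We begin with the condition on the data.

\begin{Assumption}\label{A:process}
The process $(X_t)_{t\in\Z}$ is given by \eqref{model} with i.i.d.\ innovations of mean $0$ and variance $1$. There are $d\in(0,1/2)$ and real numbers $c_0\neq0,c_1,c_2,\ldots$ such that for every $K\in\N$
\begin{equation*}
a_j=\sum_{i=0}^{K-1}c_ij^{d-1-i}+\mathcal O(j^{d-1-K})\qquad\text{as }j\to\infty.
\end{equation*}
\end{Assumption}

The innovations need neither a density nor higher moments. On the other hand, factors such as $\log j$ in the coefficients are not covered. The next two conditions concern the statistic.

\begin{Assumption}\label{A:limit}
The statistics $T_n$ converge in distribution. We write $F_T$ for the limiting distribution function.
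\end{Assumption}

\begin{Assumption}\label{A:stable}
Let $\zeta_1,\zeta_2,\ldots$ be i.i.d.\ standard normal and independent of the innovations. For some $A>0$,
\begin{equation*}
T_n\big(G(Y_1+n^{-A}\zeta_1),\ldots,G(Y_n+n^{-A}\zeta_n)\big)-T_n(X_1,\ldots,X_n)\overset{\mathcal P}{\longrightarrow}0.
\end{equation*}
\end{Assumption}

Since $A$ may be arbitrarily large, this does not require continuity. We call $T_n$ a \emph{rank statistic} if it is a function of the signs $\sgn(X_s-X_t)$, $1\leq s,t\leq n$. We call $G$ \emph{piecewise monotone} if $\R$ is a finite union of intervals on each of which $G$ is monotone. Strict monotonicity is not demanded, so ties may occur.

\begin{Prop}\label{P:stable}
Under Assumption \ref{A:process}, Assumption \ref{A:stable} holds with $A=7$ in each of the following cases:
\begin{enumerate}
\item $G$ is piecewise monotone and the $T_n$ are arbitrary rank statistics.
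\item $G(y)=\eta\lfloor y/\eta\rfloor$ for some $\eta>0$ and the $T_n$ are arbitrary statistics.
\end{enumerate}
\end{Prop}

Block lengths $l=l_n$ are always integers with $l\leq n$ and $l\to\infty$.

\begin{Thm}\label{T:upper}
Let Assumptions \ref{A:process}, \ref{A:limit} and \ref{A:stable} hold, and let $l=o(n/\log^2n)$. Then
\begin{equation*}
\hat F_{l,n}(t)-F_{T_n}(t)\overset{\mathcal P}{\longrightarrow}0
\end{equation*}
whenever $F_T$ is continuous at $t$. The convergence is uniform in $t$ if $F_T$ is continuous everywhere.
\end{Thm}

The second theorem is the matching lower bound.

\begin{Thm}\label{T:lower}
Let Assumption \ref{A:process} hold with $a_0\geq a_1\geq a_2\geq\ldots$ and $P(\eps_0=1)=P(\eps_0=-1)=1/2$, and let $G$ be strictly increasing. There are rank statistics $T_n$, whose definition depends only on $(a_j)_{j\geq0}$, with the following properties.
\begin{enumerate}
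\item $T_n$ converges in distribution to a centered, non-degenerate normal law.
\item $\hat F_{l,n}(0)-F_{T_n}(0)\to0$ in probability if and only if $l=o(n/\log^2n)$.
\item If $l=o(n)$ and $l\log^2n/n\to\infty$, then for every $\alpha\in(0,1)$
\begin{equation*}
P\big(\hat F_{l,n}(T_n)>1-\alpha\big)\longrightarrow\frac12.
\end{equation*}
\end{enumerate}
\end{Thm}

For comparison, the ranges obtained for Gaussian FARIMA($0,d,0$) processes are $l=o(n^D)$ in \cite{BTZ}, $l=\mathcal O(n^{(1+D)/2-\epsilon})$ in \cite{BW}, and $l=o(n)$ in \cite{BT}. The range of Theorem \ref{T:upper} contains the first two. Theorem \ref{T:lower} shows that the third is lost when the normal innovations are replaced by random signs, even for rank statistics, although the covariances of $(Y_t)$ stay the same. Unlike these three articles, we make no assertion about statistics which violate Assumption \ref{A:stable}.

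\subsection{Examples for the Assumptions}

\begin{Exa}[FARIMA processes]
The FARIMA($0,d,0$) coefficients
\begin{equation*}
a_j=\frac{\Gamma(j+d)}{\Gamma(d)\Gamma(j+1)}
\end{equation*}
satisfy Assumption \ref{A:process} by Stirling's series. They decrease, since $a_j/a_{j-1}=(j-1+d)/j$. So both theorems apply to them, and also to $a_j=(j+1)^{d-1}$.

The coefficients of a causal FARIMA($p,d,q$) process are the convolution of the FARIMA($0,d,0$) coefficients with an exponentially decaying sequence $(b_i)_{i\geq0}$. The terms with $i>j/2$ are exponentially small, and in the other terms the powers of $j-i$ can be expanded by Taylor's formula. Hence Assumption \ref{A:process} holds if $\sum_ib_i\neq0$, that is, if the moving average polynomial does not vanish at $1$.
\end{Exa}

\begin{Exa}[Growing Lipschitz constants]
Suppose that the function $y\mapsto T_n(G(y_1),\ldots,G(y_n))$ on $\R^n$ has Lipschitz constant $\mathcal O(n^p)$ for some $p\geq0$. Then Assumption \ref{A:stable} holds with $A=p+1$.
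\end{Exa}

\section{Application to Rank Tests}\label{sec:appl}

The subsampling test of nominal level $\alpha$ rejects the hypothesis of stationarity if $\hat F_{l,n}(T_n)>1-\alpha$. Let Assumption \ref{A:process} hold with a piecewise monotone $G$, and let $T_n$ be a rank statistic with a continuous limit distribution. For $l=o(n/\log^2n)$, Proposition \ref{P:stable} and Theorem \ref{T:upper} give $\hat F_{l,n}(T_n)=F_T(T_n)+o_P(1)$, so the test has asymptotic level $\alpha$. For the self-normalized Wilcoxon statistic of Betken \cite{Bet}, and for its versions for ties and for two change-points in \cite{BW}, convergence to a continuous limit is therefore the only thing left to check.

By Theorem \ref{T:lower}, such a guarantee is impossible for $l=\lfloor n/\log n\rfloor$: a rank test can then reject a true hypothesis with probability tending to $1/2$, whatever its nominal level. The statistic in that theorem is built for this purpose, and we do not claim that the Wilcoxon test itself fails.

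\section{Proofs}\label{sec:proofs}

The letters $c,C$ stand for positive constants which may change from line to line. They may depend on the model and on the fixed exponents $A$ and $B$, but not on $k,l,m,n$. We write $\cF_t=\sigma(\eps_i,i\leq t)$, $|\cdot|$ for the Euclidean norm, and $\dTV$ for the total variation distance between the laws of two random vectors.

\subsection{Auxiliary Results}

Let $\cE_k$ be the space of functions $\phi(u)=u^{d-1}q(1/u)$ on $[1,\infty)$, where $q$ is a real polynomial of degree less than $k$. We use the norm
\begin{equation*}
\|\phi\|^2=\int_1^\infty\phi(u)^2du=\int_0^1q(x)^2x^{D-1}dx.
\end{equation*}

\begin{Lem}\label{L:poly}
For all $k\geq1$ and $\phi\in\cE_k$:
\begin{enumerate}
\item[(a)] $|\phi(u)|\leq k\|\phi\|$ for $u\geq1$, and $|\phi(u)|\leq Ck^Du^{d-1}\|\phi\|$ for $u\geq k^2$.
\item[(b)] $\int_U^\infty\phi(u)^2du\leq C(k^2/U)^D\|\phi\|^2$ for $U\geq k^2$.
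\item[(c)] $\phi'\in\cE_{k+1}$ and $ck^{-2}\|\phi\|\leq\|\phi'\|\leq Ck^3\|\phi\|$.
\end{enumerate}
\end{Lem}

\begin{proof}
The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ is bounded by $\sqrt{2i+1}$. Hence $\sup_{[0,1]}q^2\leq k^2\int_0^1q^2\leq k^2\|\phi\|^2$, which gives the first part of (a).

The orthonormal polynomials for the weight $x^{D-1}$ on $[0,1]$ are the Jacobi polynomials
\begin{equation*}
p_i(x)=\sqrt{2i+D}\,\frac{(D)_i}{i!}\sum_{r=0}^i\frac{(-i)_r(i+D)_r}{(D)_r\,r!}x^r,
\end{equation*}
where $(\cdot)_r$ is the rising factorial; see Szeg\H{o} \cite[Chapter IV]{Sze}. For $i<k$ and $0\leq x\leq k^{-2}$, the sum is bounded in absolute value by $\sum_{r\geq0}2^r/((D)_rr!)<\infty$. Moreover, $(D)_i/i!\leq C(i+1)^{D-1}$. So $\sum_{i<k}p_i(x)^2\leq Ck^{2D}$, and the Cauchy--Schwarz inequality gives the second part of (a). Integration yields (b).

The polynomial belonging to $\phi'$ is $(d-1)xq(x)-x^2q'(x)$. The upper bound in (c) thus follows from Markov's inequality $\sup_{[0,1]}|q'|\leq2k^2\sup_{[0,1]}|q|$. For the lower bound, use (b) to choose $U=Ck^2$ with $\int_U^\infty\phi^2\leq\|\phi\|^2/2$. As $\phi$ vanishes at infinity,
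\begin{equation*}
\|\phi\|^2\leq2U\sup_{u\geq1}\phi(u)^2\leq4U\|\phi\|\,\|\phi'\|.\qedhere
\end{equation*}
\end{proof}

In the next two lemmas, $B\geq1$ is a fixed integer and we consider a sequence of pairs of integers $(l,m)$ with
\begin{equation}\label{regime}
l\to\infty,\quad M:=2l,\quad k:=\lceil3B\log l\rceil,\quad\frac m{Mk^2}\to\infty,\quad m\leq Mk^3.
\end{equation}
For fixed $r\geq0$ we then have, uniformly in $\psi\in\cE_{k+r}$ and $m'\geq m/2$,
\begin{equation}\label{riemann}
\frac1M\sum_{M\leq j<m'}\psi(j/M)^2=(1+o(1))\|\psi\|^2.
\end{equation}
Indeed, the Riemann sum differs from the corresponding integral by at most $M^{-1}\int_1^\infty|(\psi^2)'|\leq2M^{-1}\|\psi\|\|\psi'\|$, so Lemma \ref{L:poly} (b) and (c) apply.

The following lemma takes the place of a smoothness condition on the innovations. Its proof uses differencing, as in the classical estimates of Weyl and van der Corput.

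\begin{Lem}\label{L:integers}
Under \eqref{regime}, for large $l$ and all $\phi\in\cE_k$ with $\|\phi\|\leq l^{B+1}$,
\begin{equation*}
\sum_{M\leq j<m}\dist\big(\phi(j/M),\Z\big)^2\geq k^{-C}\min\big\{M\|\phi\|^2,M^{1/2}\big\}.
\end{equation*}
\end{Lem}

\begin{proof}
Put $s=\lceil M^{7/8}\rceil$ and $\sigma=s/M$. Let $r\geq0$ be the smallest integer with $\sigma^r\|\phi\|\leq\sigma$. Then $r$ is bounded in terms of $B$. For $M\leq j<m/2$ define
\begin{equation*}
\Delta_j=\sum_{i=0}^r(-1)^{r-i}\binom ri\phi\Big(\frac{j+is}M\Big).
\end{equation*}
By the mean value theorem for differences, $\Delta_j=\sigma^r\phi^{(r)}(u)$ for some $u\in[j/M,j/M+r\sigma]$. Lemma \ref{L:poly} (a) and (c) give
\begin{equation*}
|\Delta_j|\leq k^C\sigma\leq\frac12\qquad\text{and}\qquad\big|\Delta_j-\sigma^r\phi^{(r)}(j/M)\big|\leq k^C\sigma^{r+1}\|\phi\|.
\end{equation*}
The first bound shows that $|\Delta_j|=\dist(\Delta_j,\Z)$. The coefficients in $\Delta_j$ are integers and $j+rs<m$, so the triangle inequality yields
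\begin{equation*}
4^r\sum_{M\leq j<m}\dist\big(\phi(j/M),\Z\big)^2\geq\sum_{M\leq j<m/2}\Delta_j^2.
\end{equation*}
By the second bound, \eqref{riemann} and $\|\phi^{(r)}\|\geq ck^{-2r}\|\phi\|$, the square root of the right-hand side is at least
\begin{equation*}
M^{1/2}\sigma^r\|\phi\|\big(ck^{-2r}-k^C\sigma\big)\geq\frac c2k^{-2r}M^{1/2}\sigma^r\|\phi\|.
\end{equation*}
This proves the claim if $r=0$. If $r\geq1$, the minimality of $r$ gives $\sigma^r\|\phi\|>\sigma^2\geq M^{-1/4}$, and the claim follows as well.
\end{proof}

Choose an orthonormal basis $\phi_1,\ldots,\phi_k$ of $\cE_k$ and set
\begin{equation*}
v_j=M^{-1/2}\big(\phi_i(j/M)\big)_{i=1}^k,\qquad S=\sum_{M\leq j<m}v_j\eps_{-j},\qquad W=\sum_{j\geq m}v_j\eps_{-j}.
\end{equation*}
Note that $M^{1/2}|v_j|=\sup\{|\phi(j/M)|:\phi\in\cE_k,\|\phi\|=1\}$. Lemma \ref{L:poly} (a) and \eqref{riemann} therefore imply
\begin{equation}\label{vj}
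|v_j|\leq\frac k{\sqrt M},\qquad\Big\|\sum_{M\leq j<m}v_jv_j^\top-I\Big\|_{\mathrm{op}}\to0,\qquad\E|W|^2\leq C\Big(\frac{Mk^2}m\Big)^D\to0.
\end{equation}
Let $Z,Z'$ be standard normal vectors in $\R^k$, independent of each other and of the innovations.

\begin{Lem}\label{L:shift}
Let $V=S+l^{-B}Z$. Under \eqref{regime}, uniformly in $z\in\R^k$,
\begin{equation*}
\dTV(V+z,V)\leq C|z|+o(1).
\end{equation*}
\end{Lem}

\begin{proof}
\emph{Step 1: the characteristic function.} We use the standard symmetrization bound, as in Hal\'asz \cite{Hal}. Let $\nu=\eps_0-\eps_1$. For $x\in\R$,
\begin{equation*}
|\E e^{2\pi ix\eps_0}|^2=\E\cos(2\pi x\nu)\leq\exp\big(-8\E\dist(x\nu,\Z)^2\big).
\end{equation*}
Fix $b$ with $P(b^{-1}\leq|\nu|\leq b)>0$. On this event apply Lemma \ref{L:integers} to $\phi=\nu M^{-1/2}\sum_i\theta_i\phi_i$. This gives
\begin{equation*}
|\E e^{2\pi i\langle\theta,S\rangle}|^2\leq\exp\big(-k^{-C}\min\{|\theta|^2,M^{1/2}\}\big)\qquad\text{for }|\theta|\leq l^{B+1}.
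\end{equation*}
Let $p$ be the density of $V$, let $\hat p(\theta)=\E e^{2\pi i\langle\theta,V\rangle}$, and put $\Omega=l^{1/20}$. For $|\theta|>l^{B+1}$ we use the Gaussian factor of $\hat p$. Since $k=\mathcal O(\log l)$, we obtain for large $l$
\begin{equation}\label{high}
\int_{|\theta|>\Omega}|\hat p(\theta)|^2d\theta\leq(2l^{B+1})^k\exp(-k^{-C}l^{1/10})+l^{Bk}e^{-l^2}\leq e^{-\Omega}.
\end{equation}

\emph{Step 2: small shifts.} Fix a Schwartz function $\kappa$ on $\R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For a unit vector $e\in\R^k$ let
\begin{equation*}
p_e(x)=\int_\R p(x-ye)\,\Omega\kappa(\Omega y)\,dy.
\end{equation*}
Then $\|p_e(\cdot-ye)-p_e\|_{L^1}\leq\|\kappa'\|_{L^1}\Omega|y|$ for $y\in\R$. By Plancherel's theorem and \eqref{high}, $\|p-p_e\|_{L^2}^2\leq e^{-\Omega}$. So the integral of $|p-p_e|$ over $[-l,l]^k$ is at most $(2l)^{k/2}e^{-\Omega/2}\to0$. The integral over the complement is at most
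\begin{equation*}
(1+\|\kappa\|_{L^1})P(|V|>l/2)+\int_{|y|>\Omega l/2}|\kappa(y)|dy,
\end{equation*}
which tends to $0$ because $\E|V|^2\leq Ck$. Hence $\dTV(V+z,V)\leq C\Omega|z|+o(1)$ uniformly in $z$. Put $\tau=l^{-1/10}$. Averaging over $z=\tau Z'$ shows that $\dTV(V+\tau Z',V)\to0$. Consequently,
\begin{equation}\label{smoothed}
\dTV(V+z,V)\leq\dTV(S+\tau Z'+z,S+\tau Z')+o(1).
\end{equation}

\emph{Step 3: Lindeberg's replacement argument.} Choose $b'$ such that the conditional law of $\eps_0$ given $|\eps_0|\leq b'$ has a variance $\omega>0$. Condition on the set $J=\{M\leq j<m:|\eps_{-j}|\leq b'\}$ and on the $\eps_{-j}$ with $j\notin J$. The remaining innovations are then i.i.d.\ and bounded.

For measurable $g:\R^k\to[0,1]$, the third derivative of $x\mapsto\E g(x+\tau Z')$ in the direction $v$ is bounded by $C\tau^{-3}|v|^3$. Replace the $\eps_{-j}$, $j\in J$, one at a time by independent normal variables with the same conditional mean and variance. By Taylor's formula, this changes the conditional law of $S+\tau Z'$ in total variation by at most
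\begin{equation*}
C\tau^{-3}\sum_{M\leq j<m}|v_j|^3\leq Ck^6l^{-1/5}\longrightarrow0.
\end{equation*}
The new law is normal, and its covariance matrix dominates $\Sigma_J=\omega\sum_{j\in J}v_jv_j^\top$. By \eqref{vj}, we have $\E\Sigma_J\geq cI$ and, in the Hilbert--Schmidt norm,
\begin{equation*}
\E\|\Sigma_J-\E\Sigma_J\|_{\mathrm{HS}}^2\leq\omega^2\sum_{M\leq j<m}|v_j|^4\longrightarrow0.
\end{equation*}
So $\Sigma_J\geq cI/2$ with probability tending to $1$. On this event, a shift by $z$ changes the normal law by at most $C|z|$ in total variation. Taking expectations and using \eqref{smoothed} completes the proof.
\end{proof}

We can now bound the dependence of a block $\mathbf Y=(Y_1,\ldots,Y_l)$ on the distant past. Define
\begin{equation*}
\alpha_A(l,m)=\sup_g\E\big|\E[g(\mathbf Y)\mid\cF_{-m}]-\E g(\mathbf Y)\big|,
\end{equation*}
where $g$ ranges over the functions $\R^l\to[0,1]$ with Lipschitz constant at most $l^A$.

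\begin{Lem}\label{L:mixing}
Under Assumption \ref{A:process}, for every $A>0$ we have $\alpha_A(l,m)\to0$ if $l\to\infty$ and $m/(l\log^2l)\to\infty$.
\end{Lem}

\begin{proof}
Fix an integer $B\geq A+1$. By Jensen's inequality, $\alpha_A(l,m)$ is non-increasing in $m$, so we may assume \eqref{regime}. For $1\leq t\leq l$ and $j\geq M$, Assumption \ref{A:process} gives
\begin{equation*}
a_{t+j}=j^{d-1}\big(f_t(M/j)+\mathcal O(l^{-B})\big),\qquad f_t(x)=\sum_{i<B}c_i\Big(\frac xM\Big)^i\Big(1+\frac{xt}M\Big)^{d-1-i}.
\end{equation*}
Since $t/M\leq1/2$, the functions $f_t$ are holomorphic and uniformly bounded on $|x|\leq3/2$. Their Taylor polynomials $q_t$ of degree $k-1$ thus satisfy $|f_t-q_t|\leq C(2/3)^k\leq Cl^{-B}$ on $[0,1]$. Let $b_t\in\R^k$ be the coordinate vector of the element $M^{d-1/2}u^{d-1}q_t(1/u)$ of $\cE_k$. Then $|b_t|\leq C$ and
\begin{equation*}
|a_{t+j}-\langle b_t,v_j\rangle|\leq Cl^{-B}j^{d-1}\qquad(j\geq M).
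\end{equation*}
Let $\tilde{\mathbf Y}$ be the vector with entries
\begin{equation*}
\tilde Y_t=\sum_{-t\leq j<M}a_{t+j}\eps_{-j}+\langle b_t,V+W\rangle.
\end{equation*}
We have $\E(Y_t-\tilde Y_t)^2\leq Cl^{-2B}$, and hence $\E|g(\mathbf Y)-g(\tilde{\mathbf Y})|\leq Cl^{A+1/2-B}\to0$.

The vector $(\eps_i)_{-M<i\leq l}$, the vector $V$ and the $\sigma$-field $\cF_{-m}$ are independent, and $W$ is $\cF_{-m}$-measurable. Therefore $\E[g(\tilde{\mathbf Y})\mid\cF_{-m}]=\Psi(W)$, where $|\Psi(z)-\Psi(0)|\leq\dTV(V+z,V)$. By Lemma \ref{L:shift} and \eqref{vj}, $\E[g(\mathbf Y)\mid\cF_{-m}]-\Psi(0)$ tends to $0$ in $L^1$, uniformly in $g$. As $\Psi(0)$ is not random, the claim follows.
\end{proof}

\subsection{Proof of the Consistency Results}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Fix $t$ at which $F_T$ is continuous. Both $\E\hat F_{l,n}(t)=F_{T_l}(t)$ and $F_{T_n}(t)$ tend to $F_T(t)$, so it is enough to show that the variance of $\hat F_{l,n}(t)$ tends to $0$. Let $I_i=1_{\{T_{l,i}\leq t\}}$ and
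\begin{equation*}
g(y)=P\Big(T_l\big(G(y_1+l^{-A}\zeta_1),\ldots,G(y_l+l^{-A}\zeta_l)\big)\leq t\Big),\qquad y\in\R^l.
\end{equation*}
Two normal laws with covariance matrix $l^{-2A}I$ and means $y,y'$ have total variation distance at most $l^A|y-y'|$. So $g$ has Lipschitz constant at most $l^A$. Assumptions \ref{A:limit} and \ref{A:stable}, together with the continuity of $F_T$ at $t$, give $\E|I_1-g(\mathbf Y)|\to0$.

Choose $m=o(n)$ with $m/(l\log^2l)\to\infty$. If $i'\geq i+l+m$, then $I_i$ is $\cF_{i'-1-m}$-measurable. By stationarity,
\begin{equation*}
|\Cov(I_i,I_{i'})|\leq\E\big|\E[I_1\mid\cF_{-m}]-\E I_1\big|\leq\alpha_A(l,m)+2\E|I_1-g(\mathbf Y)|.
\end{equation*}
Lemma \ref{L:mixing} now gives $\Var(\hat F_{l,n}(t))\leq2(l+m)/N+o(1)\to0$. If $F_T$ is continuous, uniformity follows from convergence on finite grids and monotonicity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:stable}]
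We first show that for $u=t-s\geq1$, the pair $(Y_s,Y_t)$ has a density bounded by $Cu^2$. Let $\theta\in\R^2$ and put $R(J)=J^{d-1}(|\theta_1|+|\theta_2|u/J)$ for real $J>0$. For $j\geq u$, the coefficient of $\eps_{s-j}$ in $\theta_1Y_s+\theta_2(Y_t-Y_s)$ is
\begin{equation*}
e_j=\theta_1a_j+\theta_2(a_{j+u}-a_j)=c_0j^{d-1}\Big(\theta_1+(d-1)\theta_2\frac uj\Big)+\mathcal O\Big(\frac ujR(j)\Big),
\end{equation*}
by Assumption \ref{A:process} with $K=2$. The functions $x^{d-1}$ and $x^{d-2}$ are linearly independent on $[1,2]$. So there are constants $C_0,C_1$ such that for $J\geq C_0u$
\begin{equation*}
\max_{J\leq j\leq2J}|e_j|\leq C_1R(J),\qquad\sum_{J\leq j\leq2J}e_j^2\geq cJR(J)^2.
\end{equation*}
Fix $\rho>0$ with $|\E e^{ix\eps_0}|\leq e^{-x^2/4}$ for $|x|\leq C_1\rho$. If $R(C_0u)\leq\rho$, then $|\theta|\leq Cu$. Otherwise, choose $J>C_0u$ with $R(J)=\rho$. Then $J\geq c|\theta|^{1/2}$, and the characteristic function of $(Y_s,Y_t-Y_s)$ at $\theta$ is bounded in absolute value by $e^{-cJ}$. Its $L^1$ norm is therefore at most $Cu^2$, which proves the bound on the density.

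Let $\delta=n^{-6}$. With probability tending to $1$, we have $|Y_t|\leq n$ and $n^{-7}|\zeta_t|\leq\delta$ for all $t\leq n$.

In case (1), call $x\in[-n,n]^2$ bad if the function $\omega(y,y')=\sgn(G(y)-G(y'))$ is not constant on the square $x+[-\delta,\delta]^2$. The points with a coordinate within $\delta$ of an endpoint of one of the pieces of $G$ have area at most $Cn\delta$. For any other point, the square lies in a product of two pieces. On this product $\omega$ is monotone in each coordinate, so for some $e\in\{-1,1\}^2$, depending only on the product, $x$ is bad exactly if $\omega(x-\delta e)\neq\omega(x+\delta e)$. Along a line with direction $e$, the function $\omega$ is monotone within the product and has at most two jumps. By Fubini's theorem, all bad points lie in a set of area at most $Cn\delta$. The probability that one of the pairs $(Y_s,Y_t)$, $s<t\leq n$, falls in this set is at most $Cn^5\delta\to0$. Thus, with probability tending to $1$, the perturbation changes none of the signs.

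In case (2), the bound on the density of $(Y_t,Y_{t+1})$ gives
\begin{equation*}
P\big(\dist(Y_t,\eta\Z)\leq\delta,\ |Y_t|\leq n,\ |Y_{t+1}|\leq n\big)\leq Cn^2\delta.
\end{equation*}
Summing over $t\leq n$, we see that with probability tending to $1$ the perturbation changes none of the $X_t$.
\end{proof}

\subsection{Proof of the Lower Bound}

Throughout this subsection, the assumptions of Theorem \ref{T:lower} hold. In particular, $c_0>0$ and $c(j+1)^{d-1}\leq a_j\leq C(j+1)^{d-1}$. It is convenient to index the block by $0,\ldots,l-1$. The variables $X_0,\ldots,X_{l-1}$ are in the same order as $Y_0,\ldots,Y_{l-1}$. The construction is meant for large $l$, and we put $T_l=0$ for the finitely many other values.

The ranks reveal the innovations inside the block. Indeed,
\begin{equation*}
Y_t-Y_{t-1}=a_0\eps_t-\sum_{j\geq1}(a_{j-1}-a_j)\eps_{t-j}.
\end{equation*}
The weights in the sum are non-negative and add up to $a_0$, and infinitely many of them are positive. So the sum is almost surely smaller than $a_0$ in absolute value, and $\eps_t=\sgn(Y_t-Y_{t-1})$. In the decomposition
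\begin{equation*}
Y_t=U_t+h_t,\qquad U_t=\sum_{j=0}^{t-1}a_j\eps_{t-j},\qquad h_t=\sum_{j\geq0}a_{t+j}\eps_{-j},
\end{equation*}
the variables $U_1,\ldots,U_{l-1}$ are therefore almost surely equal to rank statistics. If $Y_t$ and $Y_s$ are nearly tied, then $U_s-U_t$ is close to $h_t-h_s$. The next lemma provides enough near ties. Put
\begin{equation*}
L=\lfloor\sqrt l\rfloor,\quad\delta=4a_{\lfloor L/2\rfloor}\asymp l^{(d-1)/2},\quad w=\lfloor l^{1-d/4}\rfloor,\quad\mathcal I_x=\{\lfloor xl\rfloor+1,\ldots,\lfloor xl\rfloor+w\}.
\end{equation*}

\begin{Lem}\label{L:ties}
With probability tending to $1$, for every $x\in[3/8,5/8]$ there are $s\in\mathcal I_{1/4}$ and $t\in\mathcal I_x$ with $0<Y_t-Y_s<2\delta$.
\end{Lem}

\begin{proof}
The truncated sum $Y_t^L=\sum_{j<L}a_j\eps_{t-j}$ has characteristic function $\chi_L(u)=\prod_{j<L}\cos(a_ju)$. For $|u|\leq4/\delta$, let $J$ be the smallest index with $a_J|u|\leq1$. Then $J\leq L/2$ and $|u|\leq C(J+1)$, and we have $c\leq a_j|u|\leq1$ for $J\leq j<2J$. Hence
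\begin{equation*}
|\chi_L(u)|\leq Ce^{-c|u|}\qquad\text{for }|u|\leq4/\delta.
\end{equation*}
Letting $l\to\infty$, we see that $Y_0$ has a continuous density $f$.

The function $\kappa(y)=(1-y^2)(\sin y/y)^4$ satisfies $\kappa\leq1_{(-1,1)}$. Its Fourier transform $\hat\kappa(v)=\int\kappa(y)e^{-ivy}dy$ vanishes outside $[-4,4]$, and $\hat\kappa(0)=2\pi/3-\pi/2=\pi/6$. By dominated convergence, uniformly in $y\in\R$,
\begin{equation*}
\frac1\delta P\big(|Y_0^L-y|<\delta\big)\geq\frac1{2\pi}\int\hat\kappa(\delta u)\chi_L(u)e^{-iuy}du\longrightarrow\frac\pi6f(y).
\end{equation*}
Choose $y_0$ and $\eta>0$ such that $f>0$ on $[y_0-3\eta,y_0+3\eta]$. For large $l$,
\begin{equation}\label{local}
P\big(|Y_0^L-y|<\delta\big)\geq c\delta\qquad\text{whenever }|y-y_0|\leq3\eta.
\end{equation}

Let $s^*$ be the first $s\in\mathcal I_{1/4}$ with $|Y_s-y_0|\leq\eta$. By ergodicity, it exists with probability tending to $1$. By Hoeffding's inequality,
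\begin{equation*}
P\Big(\max_{0\leq t<l}|Y_t-Y_t^L|>\eta\Big)\leq2l\exp(-cL^D)\longrightarrow0.
\end{equation*}
Fix $x\in[3/8,5/8]$, and choose $p\geq w/(2L)$ times $t_1<\ldots<t_p$ in $\mathcal I_x$ with spacing $L$. For large $l$, we have $t_1-L>\max\mathcal I_{1/4}$. Consider the events
\begin{equation*}
E_i=\big\{s^*\text{ exists},\ |Y_{t_i}-Y_{t_i}^L|\leq\eta,\ Y_{t_i}-Y_{s^*}\notin(0,2\delta)\big\}\in\cF_{t_i}.
\end{equation*}
The variable $Y_{t_i}^L$ is independent of $\cF_{t_i-L}$, while $s^*$, $Y_{s^*}$ and $Y_{t_i}-Y_{t_i}^L$ are determined by this $\sigma$-field. So \eqref{local} with $y=Y_{s^*}+\delta-(Y_{t_i}-Y_{t_i}^L)$ gives $P(E_i\mid\cF_{t_i-L})\leq1-c\delta$. It follows that
\begin{equation*}
P(E_1\cap\ldots\cap E_p)\leq e^{-c\delta p}\leq\exp(-cl^{d/4}).
\end{equation*}
A union bound over the at most $l$ different sets $\mathcal I_x$ finishes the proof.
\end{proof}

Next, we estimate weighted sums of the innovations which precede the block. Let
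\begin{equation*}
x_j=\frac1{1+2j/l},\qquad\mu_i=l^{-1/2}\sum_{j\geq0}x_j^{1-d+i}\eps_{-j}.
\end{equation*}
We continue a noisy analytic function by a Chebyshev sum of logarithmic degree, a known device from numerical analysis; see Demanet and Townsend \cite{DT}. We write $\mathsf T_i$ for the Chebyshev polynomials, so that $\mathsf T_i(\cos\theta)=\cos i\theta$.

\begin{Lem}\label{L:moments}
There are rank statistics $\hat\mu_i$, $i\geq1$, of $X_0,\ldots,X_{l-1}$ with
\begin{equation*}
\sup_{i\geq1}16^{-i}|\hat\mu_i-\mu_i|=\mathcal O_P(l^{-d/8}).
\end{equation*}
\end{Lem}

\begin{proof}
Consider the random function
\begin{equation*}
H(z)=l^{-1/2}\sum_{j\geq0}(z+j/l)^{d-1}\eps_{-j},\qquad\operatorname{Re}z>0.
\end{equation*}
The series converges almost surely at $z=1$, and the series for $H(z)-H(1)$ converges absolutely and locally uniformly. So $H$ is holomorphic. On compact subsets of the half-plane, $\E|H(z)|^2$ is bounded uniformly in $l$. By Cauchy's formula, the suprema of $|H|$ and $|H'|$ over any such set are $\mathcal O_P(1)$. For $t\geq l/4$, Assumption \ref{A:process} gives
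\begin{equation*}
\big|c_0^{-1}l^{1/2-d}h_t-H(t/l)\big|\leq Cl^{1/2-d}\sum_{j\geq0}(t+j)^{d-2}\leq Cl^{-1/2}.
\end{equation*}
For $x\in[3/8,5/8]$ define the rank statistic
\begin{equation*}
\hat H(x)=c_0^{-1}l^{1/2-d}\max\big\{U_s-U_t:\ s\in\mathcal I_{1/4},\ t\in\mathcal I_x,\ X_t>X_s\big\},
\end{equation*}
with $\max\emptyset=0$. Since $U_s-U_t=h_t-h_s-(Y_t-Y_s)$, Lemma \ref{L:ties} yields
\begin{equation}\label{Hhat}
\sup_{3/8\leq x\leq5/8}\big|\hat H(x)-H(x)+H(1/4)\big|=\mathcal O_P\Big(l^{-1/2}+\frac wl+\delta l^{1/2-d}\Big)=\mathcal O_P(l^{-d/4}).
\end{equation}

Let $\beta_i$ and $\hat\beta_i$ be the Chebyshev coefficients of the functions $H(1/2+y/8)-H(1/4)$ and $\hat H(1/2+y/8)$ of $y\in[-1,1]$. By \eqref{Hhat}, $\sup_i|\hat\beta_i-\beta_i|=\mathcal O_P(l^{-d/4})$.

Let $\mathcal B_\rho$ be the closed region bounded by the ellipse with foci $\pm1$ and sum of semi-axes $\rho$. We have $|\mathsf T_i|\leq\rho^i$ on $\mathcal B_\rho$, and the $i$-th Chebyshev coefficient of a function which is holomorphic and bounded by $1$ on $\mathcal B_\rho$ is at most $2\rho^{-i}$ in absolute value \cite[Theorem 8.1]{Tre}. The set $1/2+\mathcal B_4/8$ lies in the open right half-plane, so $\sup_i4^i|\beta_i|=\mathcal O_P(1)$. Take $K=\lfloor(d/8)\log_2l\rfloor$ and
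\begin{equation*}
\tilde H(z)=\sum_{i=0}^K\hat\beta_i\mathsf T_i(8z-4).
\end{equation*}
As $\mathcal B_2$ contains the disc $|y|\leq1/2$,
\begin{equation*}
\sup_{|z-1/2|\leq1/16}\big|\tilde H(z)-H(z)+H(1/4)\big|=\mathcal O_P\big(2^Kl^{-d/4}+2^{-K}\big)=\mathcal O_P(l^{-d/8}).
\end{equation*}
Finally, for $i\geq1$ we have $H^{(i)}(1/2)/i!=\lambda_i\mu_i$ with $\lambda_i=2^{1-d+i}\binom{d-1}i$. Here $|\lambda_i|\geq1$, because $|\binom{d-1}i|=\prod_{r=1}^i(1-d/r)\geq2^{-i}$. Cauchy's estimates show that $\hat\mu_i=\tilde H^{(i)}(1/2)/(i!\lambda_i)$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Now let $k=\lceil(d/100)\log l\rceil$, and consider the polynomial
\begin{equation*}
q(x)=\frac{(1-\mathsf T_k(1-2x))^2}{4k^2x}=\sum_{i=1}^{2k-1}q_ix^i.
\end{equation*}
For $0<x\leq1$ it equals $\sin^4(k\arcsin\sqrt x)/(k^2x)$. On the unit circle, $|\mathsf T_k(1-2x)|\leq7^k$. Thus $|q_i|\leq49^k$ and
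\begin{equation*}
\sum_i16^i|q_i|\leq(49\cdot256)^k\leq e^{10k}\leq Cl^{d/10}.
\end{equation*}
We define
\begin{equation*}
T_l=\sqrt2\,k^D\sum_{i=1}^{2k-1}q_i\hat\mu_i.
\end{equation*}
By Lemma \ref{L:moments}, replacing $\hat\mu_i$ by $\mu_i$ changes $T_l$ by $\mathcal O_P(kl^{-d/40})=o_P(1)$. Put $m_l=lk^2/2$ and $u_j=(j+l/2)/m_l=1/(k^2x_j)$. Inserting the definition of $\mu_i$, we get
\begin{equation}\label{linear}
T_{l,i}=Z_{l,i}+o_P(1),\qquad Z_{l,i}=m_l^{-1/2}\sum_{j\geq0}\varphi_k(u_j)\eps_{i-j},
\end{equation}
where the law of the error does not depend on $i$, and
\begin{equation*}
\varphi_k(u)=u^d\sin^4\Big(k\arcsin\frac1{k\sqrt u}\Big),\qquad u\geq k^{-2}.
\end{equation*}
Since $|\sin k\theta|\leq k|\sin\theta|$, we have $0\leq\varphi_k(u)\leq\min\{u^d,u^{d-2}\}$. Moreover, $\varphi_k$ converges to $\varphi(u)=u^d\sin^4(u^{-1/2})$, locally uniformly on $(0,\infty)$. Hence, whenever $|i-i'|/m_l\to s<\infty$,
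\begin{equation*}
\Cov(Z_{l,i},Z_{l,i'})\longrightarrow r(s):=\int_0^\infty\varphi(u)\varphi(u+s)du>0.
\end{equation*}
The weights in \eqref{linear} are at most $m_l^{-1/2}$. By Lindeberg's theorem, $(T_{l,i},T_{l,i'})$ then converges to a centered normal pair with variances $r(0)$ and covariance $r(s)$. In particular, (1) holds.

In (2), sufficiency follows from Proposition \ref{P:stable} and Theorem \ref{T:upper}. For necessity, suppose that $l\geq cn/\log^2n$ along a subsequence. There $\log l\sim\log n$, so $N/m_l$ is bounded. Pass to a further subsequence on which $N/m_l\to\Lambda\in[0,\infty)$. For a centered normal pair with correlation $\rho$, the indicators of the two components being negative have covariance $\arcsin(\rho)/(2\pi)$. Dominated convergence gives
\begin{align*}
\Var\big(\hat F_{l,n}(0)\big)&=\int_0^1\!\!\int_0^1\Cov\big(1_{\{T_{l,\lceil sN\rceil}\leq0\}},1_{\{T_{l,\lceil s'N\rceil}\leq0\}}\big)ds\,ds'\\
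&\longrightarrow\frac1{2\pi}\int_0^1\!\!\int_0^1\arcsin\frac{r(\Lambda|s-s'|)}{r(0)}\,ds\,ds'>0.
\end{align*}
As $\hat F_{l,n}(0)$ is bounded and $F_{T_n}(0)$ is not random, their difference does not tend to $0$ in probability.

In the situation of (3), we have $N/m_l\to0$. Hence, for every $\eta>0$,
\begin{equation}\label{collapse}
\frac1N\sum_{i=1}^N1_{\{|T_{l,i}-T_{l,1}|>\eta\}}\overset{\mathcal P}{\longrightarrow}0.
\end{equation}
The weights of $Z_{l,1}$ add up to at most $Cm_l^{1/2}$, and those of $Z_{n,1}$ are at most $m_n^{-1/2}$. Since $l=o(n)$, it follows that $0\leq\Cov(Z_{l,1},Z_{n,1})\leq C(m_l/m_n)^{1/2}\to0$. So $(T_{l,1},T_n)$ converges to a pair of independent centered normal variables with variance $r(0)$. Together with \eqref{collapse}, this gives $\hat F_{l,n}(T_n)=1_{\{T_{l,1}<T_n\}}+o_P(1)$ and $P(T_{l,1}<T_n)\to1/2$, which proves (3).
\end{proof}

\end{document}
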